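\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\dg}{\operatorname{diag}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Exact Graph Matching for Arbitrary Graphs\\ with Weak Gaussian Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known recovery guarantees for efficient seedless graph matching rely on a random model for the graphs. We show that very weak node attributes can replace this assumption. We let both graphs be arbitrary and attach correlated Gaussian features, of mutual information $I$, to corresponding nodes. If degrees are at least logarithmic and every node is distinguished from the others by a constant fraction of its neighbors, then a \emph{constant} $I$ suffices for exact matching in polynomial time. Features alone would need $I$ of order $\log n$. For degrees $k=O(\log n)$, our algorithm needs information of order $(\log n)/k$, which is optimal up to a constant factor. When nodes may be indistinguishable, we ask instead for a matching that aligns almost as many edges as the true one. For graphs of at least polylogarithmic average degree, this problem has a sharp computational threshold at $I=\frac12\log\log n+O(1)$. Above it we give a polynomial-time algorithm. Below it there is none, unless NP has randomized subexponential-time algorithms.
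\end{abstract}

\section{Introduction}
Graph matching asks for the hidden correspondence between the nodes of two similar networks. Most of its theory concerns the correlated Erd\H{o}s-R\'enyi (ER) model \cite{PG11}, for which the information-theoretic limits are well understood \cite{CK17,WXY22} and efficient algorithms are known at sufficiently large correlation \cite{MWXY23,DL23}. The analysis of these algorithms depends on the randomness of the edges. The networks that motivate the problem, however, have hubs, clusters and repeated substructures, and the differences between two of them need not be random.

The nodes of such networks usually carry attributes. Yang and Chung \cite{YC24} modeled these as correlated Gaussian vectors on a pair of correlated ER graphs. They found that exact matching has the threshold
\begin{equation}\label{eq:yc}
np_{11}+I/2=(1+o(1))\log n,
\end{equation}
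where $p_{11}$ is the probability of a common edge and $I$ is the mutual information between corresponding attributes. Their estimator takes exponential time, and they asked whether attributes can lead to an efficient algorithm.

In this work, we answer that question without any model for the graphs. By \eqref{eq:yc}, attributes with $I=O(1)$ do not move the first-order threshold in the ER model. We show that they are nevertheless enough to match \emph{every} pair of graphs with logarithmic degrees and no near-twin nodes, exactly and in polynomial time. We also determine, up to an additive constant, how much information an efficient algorithm needs when twins are allowed.

\subsection{Gaussian-attributed model with arbitrary graphs}\label{sec:model}
Let $G_1,G_2$ be simple graphs on $[n]$ with edge sets $E_1,E_2$, and let $\pi_*$ be a permutation of $[n]$. All three are fixed and arbitrary. Node $i$ of $G_1$ receives $x_i\in\mathbb{R}^d$ and node $j$ of $G_2$ receives $y_j\in\mathbb{R}^d$, where independently for $i\in[n]$,
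\begin{equation}
(x_i,y_{\pi_*(i)})\sim\mathcal{N}\left(\vec 0,\begin{bmatrix}I_d&\rho I_d\\ \rho I_d&I_d\end{bmatrix}\right),\qquad 0<\rho<1.
\end{equation}
We observe the graphs and the attributes, and we know $\rho$. Put
\begin{equation}
I:=\frac d2\log\frac1{1-\rho^2},\qquad \Lambda:=e^{2I}=(1-\rho^2)^{-d}.
\end{equation}
When $\rho$ is bounded away from $1$, we have $I=\Theta(d\rho^2)$.

Let $N_1(i)$ and $N_2(j)$ be the neighborhoods in $G_1$ and $G_2$. For a parameter $k\in[n]$, define
\begin{equation}
w(i,j):=|\pi_*(N_1(i))\cap N_2(j)|,\qquad D(i,j):=|N_1(i)|\vee|N_2(j)|\vee k,\qquad c(i,j):=\frac{w(i,j)}{D(i,j)}.
\end{equation}
Thus $c(i,j)$ is the fraction of neighbors that $i$ and $j$ share under the true correspondence. For $M\subset[n]$, let
\begin{equation}
c_M(i):=\frac{|\pi_*(N_1(i)\cap M)\cap N_2(\pi_*(i))|}{D(i,\pi_*(i))}.
\end{equation}

\begin{definition}[$(k,\delta)$-core]
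A set $M\subset[n]$ is $(k,\delta)$-separated if
\begin{equation}\label{eq:sep}
c_M(i)\ge c(i,j)+\delta\qquad\text{for all } i\in M\text{ and all } j\ne\pi_*(i).
\end{equation}
A union of such sets is again $(k,\delta)$-separated. The largest one is called the $(k,\delta)$-core.
\end{definition}

Suppose that all degrees are at least $k$. Then the core is $[n]$ exactly when counting common neighbors identifies each node with margin $\delta$, \emph{given the whole correspondence between the neighbors}. Our algorithm is given no part of this correspondence.

\subsection{Related work and our contribution}
Dai et al.\ \cite{DCK19} showed that exact matching from attributes alone has threshold $I=(2+o(1))\log n$, with the converse proved for $1\ll d=O(\log n)$. The threshold \eqref{eq:yc} was extended to block models in \cite{YC25}, and Gaussian-weighted graphs were studied in \cite{YG26,HTY26}. The $k$-core estimator used in \cite{YC24,YC25} comes from \cite{CKMP19}. It also applies to inhomogeneous random graphs \cite{RS23}, but it requires exhaustive search.

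Without attributes, Mao et al.\ \cite{MWXY23} matched ER graphs in polynomial time when the squared edge correlation exceeds Otter's constant $0.338\ldots$. Ding and Li \cite{DL23} handled every constant correlation at polynomial degrees. For sparse graphs below Otter's threshold there is low-degree evidence of hardness \cite{DDL23}. Efficient algorithms are also known for inhomogeneous \cite{DFW23} and geometric \cite{HJLL26} random graphs, and for ER and geometric graphs with attributes \cite{WWW23,LA24}. All of these results assume random graphs.

For worst-case graphs, maximizing the number of aligned edges is a quadratic assignment problem, which is hard to approximate \cite{MMS14}. Under Feige's hypothesis, it is hard even for nearly isomorphic graphs \cite{OWWZ14}. An additive error $\epsilon n^2$ can be achieved in quasi-polynomial time \cite{AFK02}; see \cite{DGNN26} for graphs of bounded VC dimension. Such an error says nothing about graphs with $o(n^2)$ edges.

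We give, to our knowledge, the first polynomial-time guarantees for matching worst-case graphs from attributes that are far too weak to identify nodes, together with converses. Several ingredients have precedents. Common neighbors are the standard statistic of seeded matching \cite{KL14}. Comparing summaries of neighborhoods, and refining the comparison in rounds, appears in \cite{DMWX21,DL23}. Reverse hypercontractivity \cite{MOS13} is used to amplify probabilities in converse proofs \cite{LHV20}, whereas here it is part of an algorithm. Our linear program follows \cite{AFK02}. Simulating a weak hint in subexponential time was used for constraint satisfaction in \cite{GMM25}, and the cycle formula in our reduction is known from database testing \cite{EH23}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\vee$ and $\wedge$ for maximum and minimum. Logarithms are natural. The adjacency matrices of $G_1,G_2$ are $A,B$, and $\ov(\pi)$ is the number of edges of $G_1$ that $\pi$ maps to edges of $G_2$. For $S\subset[n]^2$, $\dg(S)$ is the number of pairs $(u,u)$ in $S$. We write $\|V\|_m=(\E|V|^m)^{1/m}$. Throughout, $n$ is sufficiently large, $d$ is at most polynomial in $n$, and running times count real arithmetic operations. For a uniformly random subset $J$ of $[n]$, we use the decoupling identity
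\begin{equation}\label{eq:dec}
\sum_{u\ne v}z_{uv}=4\,\E_J\sum_{u\in J,\,v\notin J}z_{uv}.
\end{equation}

\section{Main Result}
\begin{theorem}[Achievability]\label{thm:ach}
For every $\zeta\in(0,1)$ there is a constant $C$ with the following property. Let $k\in[n]$ and $\delta\in(0,1]$, both of which may depend on $n$, and suppose that
\begin{equation}\label{eq:ach}
d\rho^2\ge\frac{C}{\delta^2}\left(\log\frac2\delta+\frac{\log n}{k}\right).
\end{equation}
Then for all $G_1,G_2,\pi_*$, the output $\hat\pi$ of Algorithm \ref{alg} agrees with $\pi_*$ on the whole $(k,\delta)$-core with probability at least $1-2/n$. The running time is polynomial. If $\delta=n^{-o(1)}$, it is $O(n^\zeta(n^2d+|E_1||E_2|))$.
\end{theorem}

For constant $\delta$ and $k\ge\log n$, condition \eqref{eq:ach} holds with $d$ and $\rho$ independent of $n$. In the subsampling model this gives the following.

\begin{corollary}\label{cor}
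Fix $s,\delta\in(0,1]$. There is a constant $C$ with the following property. Let $G$ be any graph with minimum degree at least $C\log n$ such that
\begin{equation}
|N_G(i)\cap N_G(j)|\le(1-\delta)(\deg_G(i)\vee\deg_G(j))\qquad\text{for all } i\ne j.
\end{equation}
Obtain $G_1$ and $G_2$ by independently keeping each edge of $G$ with probability $s$, and relabel $G_2$ by $\pi_*$. If $d\rho^2\ge C$, then $\pi_*$ can be recovered exactly in polynomial time with probability $1-o(1)$, without knowledge of $G$.
\end{corollary}

\begin{remark}
The corollary covers sparse ER graphs at every constant $s$, including below Otter's threshold. It equally covers Paley graphs, all $C_4$-free graphs of the stated minimum degree, and disjoint unions of many copies of such graphs. Theorem \ref{thm:ach} does not need the noise to be random either. It is enough that \eqref{eq:sep} holds for the resulting pair.
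\end{remark}

\begin{theorem}[Impossibility]\label{thm:imp}
Let $k\le\sqrt n$ and suppose that $kI=o(\log n)$. There are graphs $G_1=G_2$ and a distribution of $\pi_*$ such that the $(k,1/2)$-core always contains at least $n-8k$ nodes, and every estimator agrees with $\pi_*$ on the core with probability $o(1)$.
\end{theorem}

\begin{remark}
Let $\delta\le1/2$ be constant, $k=O(\log n)$, and $\rho$ bounded away from $1$. The two theorems show that the worst-case threshold is $kI\asymp\log n$, with or without a restriction to polynomial time. The sum in \eqref{eq:yc} becomes a product.
\end{remark}

Some form of separation is needed for exact matching: on a complete graph, only the attributes are informative. Without it, we call a permutation $\hat\pi$ \emph{$\epsilon$-optimal} if
\begin{equation}
\ov(\hat\pi)\ge\ov(\pi_*)-\epsilon(|E_1|+|E_2|).
\end{equation}

\begin{theorem}[Achievability without separation]\label{thm:ptas}
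Fix $\epsilon>0$ and $\rho_0<1$. There is a constant $C$ such that if $\rho\le\rho_0$ and
\begin{equation}
I\ge\tfrac12\log\log n+C,
\end{equation}
then a polynomial-time algorithm finds an $\epsilon$-optimal permutation with probability $1-o(1)$, for all $G_1,G_2,\pi_*$ with $|E_1|+|E_2|\ge n(\log n)^C$.
\end{theorem}

\begin{theorem}[Hardness without separation]\label{thm:hard}
Assume that $\mathrm{NP}\not\subset\bigcap_{c>0}\mathrm{BPTIME}(2^{N^c})$. There are constants $\epsilon,C>0$ with the following property. If $d$ and $\rho$ are polynomial-time computable functions of $n$ with
\begin{equation}\label{eq:hard}
I\le\tfrac12\log\log n-C,
\end{equation}
then no randomized polynomial-time algorithm finds an $\epsilon$-optimal permutation with probability at least $1/2$ for all $G_1,G_2,\pi_*$ with $|E_1|\ge n^{3/2}/2$.
\end{theorem}

\begin{remark}
The assumption concerns worst-case complexity and is implied by the randomized exponential time hypothesis. No average-case conjecture is used.
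\end{remark}

\section{Proof of Theorem \ref{thm:ach}}
\subsection{Algorithm and outline of proof}
In the analysis we relabel $G_2$ so that $\pi_*$ is the identity. The algorithm uses labels only to break ties, and the proof works for any tie-breaking rule. Let $M$ be the $(k,\delta)$-core and put $\epsilon=\delta/5$.

\begin{definition}[Block]
A block of length $m$ and correlation $\kappa\in(0,1)$ assigns $a_u\in\{\pm1\}^m$ to node $u$ of $G_1$ and $b_u\in\{\pm1\}^m$ to node $u$ of $G_2$. The $nm$ pairs $(a_{u,l},b_{u,l})$ are independent, have uniform marginals, and satisfy $\E[a_{u,l}b_{u,l}]=\kappa$. The \emph{strength} of the block is $\lambda=m\kappa^2$. For $S\subset[n]^2$, let
\begin{equation}
U(S):=\frac1{m\kappa}\sum_{(u,v)\in S}\langle a_u,b_v\rangle,\qquad\text{so that}\quad\E[U(S)]=\dg(S).
\end{equation}
\end{definition}

Taking $S=N_1(i)\times N_2(j)$ gives an unbiased estimate of $w(i,j)$, but its error probability is a constant. We improve it in rounds. In each round, the current scores discard most pairs of $S$ while keeping most diagonal pairs, and a fresh block is applied to the pairs that remain. This makes false matches much rarer.

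Each round, however, also multiplies the probability of losing a true pair by about $1/\epsilon$. In a clustered graph these losses are correlated and do not average out. We repair them by running the round on many noisy copies of the bits and taking the largest score. Reverse hypercontractivity shows that this restores the true pairs, at a cost in false matches that the next round can absorb.

Below, $\mathrm{Noise}_\alpha$ replaces every bit in both graphs by a fresh uniform sign, independently with probability $\alpha$. It multiplies the correlation of each block by $(1-\alpha)^2$, and $U$ is always normalized by the current correlation. The parameters $T,\alpha_t,\beta_t,R_t$ are fixed in Section \ref{sec:par}.

\begin{algorithm}[h]
\caption{Matching the $(k,\delta)$-core}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G_1,G_2$, the attributes, and $k,\delta,\rho$
\STATE Convert the attributes into independent blocks $W^0,\dots,W^T$ (Lemma \ref{lem:split})
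\STATE $Z\leftarrow\mathrm{Score}_T(W^0,\dots,W^T)$
\RETURN $\hat\pi(i)=\argmax_jZ(i,j)$ for $i\in[n]$
\end{algorithmic}
\smallskip
$\mathrm{Score}_0(W^0)$: return the matrix with entries $U(N_1(i)\times N_2(j))/D(i,j)$, computed from $W^0$.

\smallskip
$\mathrm{Score}_t(W^0,\dots,W^t)$, $t\ge1$: return the entrywise maximum of $R_t$ independent runs of the following.
\begin{algorithmic}[1]
\STATE $(\tilde W^0,\dots,\tilde W^t)\leftarrow\mathrm{Noise}_{\alpha_t}(W^0,\dots,W^t)$
\STATE $Z\leftarrow\mathrm{Score}_{t-1}(\tilde W^0,\dots,\tilde W^{t-1})$
\STATE Output $\mathrm{Refine}(Z,\tilde W^t,\beta_t)$
\end{algorithmic}
\smallskip
$\mathrm{Refine}(Z,W,\beta)$: for each pair $(i,j)$, with $D=D(i,j)$, compute the entry $Z'(i,j)$ as follows.
\begin{algorithmic}[1]
\STATE For each $u\in N_1(i)$, list the $\lceil\beta D\rceil$ nodes $v\in N_2(j)$ with the largest $Z(u,v)$ (all of them if there are fewer)
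\STATE Delete from all lists every node that occurs in more than $2\beta D/\epsilon$ lists
\STATE $S\leftarrow\{(u,v):v\text{ is in the list of }u\}$ and $Z'(i,j)\leftarrow U(S)/D$, computed from $W$
\end{algorithmic}
\end{algorithm}

\subsection{Splitting the attributes}
The number of rounds grows with $n$, while $d$ may be constant. We therefore need to extract arbitrarily many exactly independent blocks from finitely many coordinates.

\begin{lemma}\label{lem:split}
Suppose that $d\rho^2\ge4$, and let $T\ge1$. By a randomized map applied separately to each attribute vector, one can produce independent blocks $W^0,\dots,W^T$, each of length at most $d$, with strengths
\begin{equation}
\lambda_0,\lambda_T\ge d\rho^2/32,\qquad\lambda_t\ge\exp(-100^t)\quad(1\le t<T).
\end{equation}
The map takes time $O(d)+2^{O(T)}$ per node.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\beta\in(0,1]$ and $\beta D\ge1$. Suppose that a fixed set $S\subset[n]^2$ has at most $D$ nonempty rows, at most $2\beta D$ elements in each row, and at most $2\beta D/\epsilon$ elements in each column. Then for a block of strength $\lambda$,
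\begin{equation}
\P(|U(S)-\dg(S)|>\epsilon D)\le\tau(\lambda,\beta):=4\exp\left(-\frac{\epsilon^2\lambda}{512\beta}\right).
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:block}.

\subsection{Refinement and repair}
\begin{definition}[Accuracy]
A random matrix $Z$ is $(p,\eta)$-accurate if
\begin{equation}
\P(Z(i,i)<c_M(i)-3\epsilon)\le p\ \ \text{for all } i\in M,\qquad
\P(Z(i,j)>c(i,j)+\epsilon)\le\eta\ \ \text{for all } i,j.
\end{equation}
\end{definition}
The definition involves single entries only. We never need independence between different entries.

\begin{lemma}[Refinement]\label{lem:ref}
Let $\beta\in[1/k,1]$. Let $Z$ be $(\epsilon/8,\epsilon\beta/8)$-accurate and independent of a block $W$ of strength $\lambda$. If $\tau:=\tau(\lambda,\beta)\le1/4$, then $Z'=\mathrm{Refine}(Z,W,\beta)$ is $(1/2,\tau)$-accurate.
\end{lemma}
\begin{IEEEproof}
Fix $(i,j)$. Since $\beta D\ge1$, the set $S$ satisfies the conditions of Lemma \ref{lem:conc}, and it is independent of $W$. Hence $|Z'(i,j)-\dg(S)/D|\le\epsilon$ with probability at least $1-\tau$. We always have $\dg(S)\le w(i,j)$, which gives the second requirement.

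Now let $j=i\in M$, and consider one of the $c_M(i)D$ nodes $u\in M\cap N_1(i)\cap N_2(i)$. Suppose that $u$ is missing from its own list after line 1, and that $Z(u,u)\ge c_M(u)-3\epsilon$. By \eqref{eq:sep}, each of the at least $\beta D$ listed nodes $v$ satisfies
\[
Z(u,v)\ge Z(u,u)\ge c(u,v)+2\epsilon.
\]
The expected number of $v\in N_2(i)$ with $Z(u,v)>c(u,v)+\epsilon$ is at most $\epsilon\beta D/8$. By Markov's inequality, $u$ is therefore missing with probability at most $\epsilon/8+\epsilon/8$. By Markov's inequality again, with probability at least $3/4$ at most $\epsilon D$ such nodes $u$ are missing.

The lists have total length at most $2\beta D^2$. So line 2 deletes at most $\epsilon D$ nodes, and each deletion removes at most one diagonal pair. Thus $\dg(S)\ge(c_M(i)-2\epsilon)D$ with probability at least $3/4$. It follows that $Z'(i,i)\ge c_M(i)-3\epsilon$ with probability at least $3/4-\tau\ge1/2$.
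\end{IEEEproof}

\begin{theorem}[Corollary 1.11 in \cite{MOS13}]\label{thm:mos}
On a finite product probability space, let $\mathcal{T}_\sigma$ be the operator that resamples each coordinate independently with probability $\sigma$. If $q<s<1$ and $1-\sigma\le\frac{1-s}{1-q}$, then $\|\mathcal{T}_\sigma h\|_q\ge\|h\|_s$ for every positive function $h$.
\end{theorem}

For $\alpha,p\in(0,1)$, define
\begin{equation}\label{eq:R}
\sigma=\sigma(\alpha):=\frac{\alpha^2}{1+(1-\alpha)^2},\qquad
R(\alpha,p):=\left\lceil4^{1/\sigma}\left(\frac2p\right)^{2(1-\sigma)/\sigma}\log\frac2p\right\rceil.
\end{equation}

\begin{lemma}[Repair]\label{lem:rep}
Let $W$ be a family of independent blocks. Suppose that a randomized procedure, applied to $\mathrm{Noise}_\alpha(W)$, returns a $(1/2,\tau)$-accurate matrix. Then the entrywise maximum of $R=R(\alpha,p)$ runs, with the same $W$ and with fresh noise and randomness, is $(p,R\tau)$-accurate.
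\end{lemma}
\begin{IEEEproof}
The second requirement follows from a union bound. For the first, fix $i\in M$. Let $g(\tilde W)$ be the probability that a run on input $\tilde W$ returns an $(i,i)$ entry of at least $c_M(i)-3\epsilon$. Then $\E[g(\tilde W)]\ge1/2$. Let $\varphi(W)=\E[g(\tilde W)\mid W]$. We must bound $\E[(1-\varphi)^R]$.

Regard each corresponding pair of bits as one coordinate with values in $\{\pm1\}^2$. Let $\mu_l$ and $\nu_l$ be the laws of coordinate $l$ before and after the noise, and let $K_l$ be the transition kernel. Every entry of $K_l$ is at least $\alpha^2/4$, and every atom of $\nu_l$ is at most $(1+(1-\alpha)^2)/4$. Hence
\[
K_l=\sigma\nu_l+(1-\sigma)K_l'
\]
for a Markov kernel $K_l'$, which also maps $\mu_l$ to $\nu_l$. Put $h=(\bigotimes_lK_l')g$. On the space $\bigotimes_l\mu_l$, we then have $\varphi=\mathcal{T}_\sigma h$, $0\le h\le1$ and $\E[h]\ge1/2$.

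Apply Theorem \ref{thm:mos} with $s=\sigma/2$ and $q=-b$, where $b=\frac{\sigma}{2(1-\sigma)}$. Its condition holds with equality, and it extends to $h\ge0$ by taking a limit. Since $h^s\ge h$, we get $\|\varphi\|_{-b}\ge\|h\|_s\ge4^{-1/\sigma}$. For $r=4^{-1/\sigma}(p/2)^{1/b}$, Markov's inequality gives
\[
\P(\varphi\le r)\le r^b\,\E[\varphi^{-b}]\le p/2.
\]
Therefore $\E[(1-\varphi)^R]\le p/2+e^{-Rr}\le p$.
\end{IEEEproof}

\subsection{Choice of parameters}\label{sec:par}
Choose a constant $\alpha_*\in(0,1)$ so close to $1$ that $4(1-\sigma(\alpha_*))/\sigma(\alpha_*)\le\zeta/2$. Let $H=K/\epsilon$, where $K\ge2e$ is a large constant depending only on $\zeta$. Let $T$ be the least $t\ge1$ with $H^{100^t}\ge k$. Set
\begin{equation}
(\alpha_t,\beta_t,p_t)=\begin{cases}(2^{-t-1},\ H^{-100^t},\ \epsilon/8),&1\le t<T,\\ (\alpha_*,\ 1/k,\ n^{-2}),&t=T,\end{cases}
\qquad R_t=R(\alpha_t,p_t).
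\end{equation}
Also set $\beta_0=R_0=1$. For $1\le t\le T$, we have $\beta_t\ge(1/k)\vee H^{-100^t}$. Since $\sigma(\alpha)\ge\alpha^2/2$, \eqref{eq:R} gives an absolute constant $C_1$ such that
\begin{equation}\label{eq:Rb}
\log R_t\le C_14^t\log H\quad(1\le t<T),\qquad R_T=O(n^{\zeta/2}\log n).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
In each call of $\mathrm{Score}_t$, the input consists of independent blocks whose original correlations have been multiplied by $\prod_{t'>t}(1-\alpha_{t'})^2$. This factor is at least $\gamma:=(1-\alpha_*)^2/4$. So whenever block $t$ is used to compute $U$, its strength is at least $\gamma^2\lambda_t$. Put $\tau_t=\tau(\gamma^2\lambda_t,\beta_t)$. We claim that
\begin{equation}\label{eq:claim}
R_t\tau_t\le\frac\epsilon8H^{-100^{t+1}}\quad(0\le t<T),\qquad R_T\tau_T\le n^{-3}.
\end{equation}

For $t=0$, we have $\tau_0\le4\exp(-\epsilon^2\gamma^2d\rho^2/2^{14})$. The claim follows from the first term of \eqref{eq:ach} if $C$ is large. For $t=T$, we have $R_T\le n$ and $\tau_T\le4\exp(-\epsilon^2\gamma^2kd\rho^2/2^{14})$, which is at most $n^{-4}$ by the second term of \eqref{eq:ach}. For $1\le t<T$, write $N=100^t$. Lemma \ref{lem:split} gives
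\[
\frac{\epsilon^2\lambda_t}{\beta_t}\ge\epsilon^2(H/e)^N\ge(H/e)^{N-2}\ge\frac{NH}{2e}.
\]
By \eqref{eq:Rb}, the claim requires only that $\gamma^2/512$ times this quantity exceed an absolute constant times $N\log H$. Since $H\ge K$, this holds for large $K$.

By Lemma \ref{lem:conc} with $\beta=1$, $\mathrm{Score}_0$ is $(\tau_0,\tau_0)$-accurate. By \eqref{eq:claim}, it is thus $(\epsilon/8,\epsilon\beta_1/8)$-accurate. Suppose that $\mathrm{Score}_{t-1}$ is $(\epsilon/8,\epsilon\beta_t/8)$-accurate. Its output is independent of $\tilde W^t$. By Lemma \ref{lem:ref}, one run inside $\mathrm{Score}_t$ is $(1/2,\tau_t)$-accurate. By Lemma \ref{lem:rep}, $\mathrm{Score}_t$ is $(p_t,R_t\tau_t)$-accurate. For $t<T$, \eqref{eq:claim} shows that this is the hypothesis for the next round.

We conclude that $Z=\mathrm{Score}_T$ is $(n^{-2},n^{-3})$-accurate. With probability at least $1-2/n$, all $i\in M$ and $j\ne i$ then satisfy
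\[
Z(i,i)\ge c_M(i)-3\epsilon>c(i,j)+\epsilon\ge Z(i,j).
\]

It remains to bound the running time. One call of Refine or $\mathrm{Score}_0$ costs $O(n^2d+|E_1||E_2|\log n)$, and there are at most $(T+1)\prod_tR_t$ calls. If $T\ge2$, then $100^{T-1}\log H<\log n$. Hence $2^{O(T)}$ is polylogarithmic, $\log H\le\log n$, and
\[
\sum_{t<T}\log R_t=O(4^T\log H)=O\big((\log n)^{1/3}(\log H)^{2/3}\big).
\]
This is always $O(\log n)$, and it is $o(\log n)$ when $\delta=n^{-o(1)}$. Together with the bound on $R_T$, this completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Let $k=\lceil\log n\rceil$, $\theta=\delta/10$ and $\Delta_{ij}=\deg_G(i)\vee\deg_G(j)$. The count $w(i,j)$ is binomial with parameters $|N_G(i)\cap N_G(j)|$ and $s^2$. For large $C$, Chernoff bounds show that with probability $1-o(1)$, for all $i,j$,
\[
|D(i,j)-s\Delta_{ij}|\le\theta s\Delta_{ij},\qquad w(i,i)\ge(1-\theta)s^2\Delta_{ii},\qquad w(i,j)\le(1-\delta+\theta)s^2\Delta_{ij}\ \ (j\ne i).
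\]
Then $c(i,i)\ge s(1-2\theta)$ and $c(i,j)\le s(1-\delta+3\theta)$ for $j\ne i$. So the $(k,s\delta/2)$-core is $[n]$, and Theorem \ref{thm:ach} applies conditionally on the graphs.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:imp}}
Choose $r$ with $k\le2^{r-1}<2k$. Let $F$ be the bipartite graph whose two sides are copies of $\mathbb{F}_2^r\setminus\{0\}$, with $u$ adjacent to $v$ when $\langle u,v\rangle=1$. It has fewer than $8k$ nodes and is $2^{r-1}$-regular. Two distinct nodes share at most half of their neighbors.

Let $G_1=G_2$ consist of $N=\lfloor n/|V(F)|\rfloor\ge n/(16k)$ disjoint copies of $F$, padded with isolated nodes. Let $\pi_*$ permute the copies uniformly at random. The union of the copies is the $(k,1/2)$-core, and the restriction of $\pi_*$ to it takes $N!$ equally likely values.

Given $\pi_*$, the law of the attributes has Kullback--Leibler divergence $nI$ from the law under which they are all independent. So their mutual information with $\pi_*$ is at most $nI$. By Fano's inequality, the success probability of any estimator is at most
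\begin{equation}
\frac{nI+\log2}{\log N!}=O\left(\frac{kI+k/n}{\log n}\right)=o(1).
\end{equation}

\section{Analysis of matching without separation}
Let $P$ be the law of a corresponding pair of attributes, let $Q$ be the product of its marginals, and let $L=dP/dQ$. By Mehler's formula, $L$ is the kernel of an operator on Gaussian $L^2$ space whose eigenvalues are $\rho^{j_1+\dots+j_d}$, for $j_1,\dots,j_d\ge0$. In particular, $\E_Q[L^2]=\Lambda$. Both sides of the threshold are governed by the comparison of $\Lambda$ with $\log n$.

\subsection{Approximation algorithm}
\begin{lemma}\label{lem:est}
Fix $\epsilon\in(0,1/2]$ and $\rho_0<1$. There are constants $K,q\ge1$ with the following property. If $\rho\le\rho_0$, $\Lambda\ge K\log n$ and $k\ge(\log n)^{2q+5}$, then one can compute in polynomial time a matrix $\hat w$ such that, with probability $1-o(1)$,
\[
|\hat w(i,j)-w(i,j)|\le\epsilon D(i,j)\qquad\text{for all }i,j.
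\]
\end{lemma}
The proof is in Appendix \ref{app:est}.

\begin{theorem}[Theorem 1.1 in \cite{CVZ11}]\label{thm:cvz}
Fix $\epsilon\in(0,1/2]$. Given a point $\Pi$ of the matching polytope, one can sample in polynomial time a matching $R$ with $\E[R]=(1-\epsilon)\Pi$ and the following property. For every linear function $f$ with coefficients in $[0,1]$, every $\mu\le\E[f(R)]$ and every $\theta\in[0,1]$,
\[
\P(f(R)\le(1-\theta)\mu)\le e^{-\mu\epsilon\theta^2/20}.
\]
\end{theorem}
Take $\mu=(1-\epsilon)f(\Pi)$ and $\theta=\epsilon D/\mu$. Whenever $f(\Pi)\le D$, we obtain
\begin{equation}\label{eq:round}
\P(f(R)<f(\Pi)-2\epsilon D)\le e^{-\epsilon^3D/20}.
\end{equation}
If $\mu<\epsilon D$, the event is empty and the bound is trivial.

\begin{IEEEproof}[Proof of Theorem \ref{thm:ptas}]
We may assume that $\epsilon\le1/2$. Take $k=\lceil(\log n)^{2q+5}\rceil$, and choose $C$ so that $\Lambda\ge K\log n$ and $nk\le|E_1|+|E_2|$. Condition on the event in Lemma \ref{lem:est}. The matrix $\underline w=(\hat w-\epsilon D)\vee0$ satisfies $w-2\epsilon D\le\underline w\le w$ entrywise. Solve the linear program
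\begin{equation}
\text{maximize }\langle\Pi,\underline w\rangle\quad\text{over doubly stochastic }\Pi\text{ with }A\Pi B\ge\underline w\text{ entrywise}.
\end{equation}
The permutation matrix $\Pi_*$ of $\pi_*$ is feasible, because $A\Pi_*B=w$. Round an optimal $\Pi$ to a matching $R$ by Theorem \ref{thm:cvz}, and extend $R$ to a permutation $\hat\pi$.

Put $V=2|E_1|+2|E_2|+nk\le3(|E_1|+|E_2|)$. Every doubly substochastic matrix has inner product at most $V$ with the matrix $D$. Apply \eqref{eq:round} to each function $f(R)=(ARB)_{ij}$ with the bound $D(i,j)\ge k$, and to $f(R)=\langle R,\underline w\rangle/n$ with the bound $V/n\ge k$. With probability $1-o(1)$,
\[
ARB\ge\underline w-2\epsilon D\qquad\text{and}\qquad\langle R,\underline w\rangle\ge\langle\Pi,\underline w\rangle-2\epsilon V.
\]
Consequently,
\begin{equation}
2\ov(\hat\pi)\ge\langle R,ARB\rangle\ge\langle R,\underline w\rangle-2\epsilon V\ge\langle\Pi_*,\underline w\rangle-4\epsilon V\ge2\ov(\pi_*)-6\epsilon V.
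\end{equation}
So $\hat\pi$ is $9\epsilon$-optimal. Rescaling $\epsilon$ completes the proof.
\end{IEEEproof}

\subsection{Hardness}
Our reduction does not know $\pi_*$, so it cannot generate correlated attributes. It supplies independent ones instead. The next lemma bounds the resulting loss when $G_2$ is highly symmetric.

\begin{lemma}\label{lem:chi}
Let $G_2$ consist of disjoint copies of $K_{b,3b}$ and isolated nodes. Let $\pi_*=\sigma\circ\pi_0$, where $\pi_0$ is fixed and $\sigma$ is a uniform automorphism of $G_2$. Let $\bar L$ be the density of the resulting law of all attributes with respect to $Q^n$, the law under which they are independent. Then
\[
\E_{Q^n}[\bar L^2]\le\exp(3e^{4\Lambda}).
\]
\end{lemma}
The proof is in Appendix \ref{app:est}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:hard}]
There is $\epsilon_0>0$ such that finding an independent set of size at least $(1-\epsilon_0)\alpha(F)$ in a cubic graph $F$ is NP-hard, where $\alpha(F)$ is the independence number \cite{AK00}. By our assumption, there is $c_0>0$ such that no randomized algorithm does this on $N$-node graphs in time $2^{O(N^{c_0})}$. Put $\epsilon=\epsilon_0/48$, and suppose that an algorithm as in the theorem exists.

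Given $F$, let $b=N$. To form $G_1$, take a class of $b$ nodes for each vertex of $F$ and for each edge of $F$. Join a vertex class completely to the three classes of its incident edges. Then $n=5N^2/2$ and $|E_1|=3Nb^2\ge n^{3/2}/2$. For each $r\le N/2$, let $G_2$ consist of $r$ disjoint copies of $K_{b,3b}$, padded with isolated nodes. We try every $r$ and analyze the case $r=\alpha(F)\in[N/4,N/2]$.

An independent set of size $r$ gives a permutation $\pi_0$ with $\ov(\pi_0)=|E_2|=3rb^2$. The same value is attained by $\sigma\circ\pi_0$ for every automorphism $\sigma$ of $G_2$. So under the law in Lemma \ref{lem:chi}, the algorithm achieves
\begin{equation}\label{eq:succ}
\ov(\hat\pi)\ge3rb^2-6\epsilon Nb^2
\end{equation}
with probability at least $1/2$. By the Cauchy--Schwarz inequality, it achieves \eqref{eq:succ} under $Q^n$ with probability at least $\frac14\exp(-3e^{4\Lambda})$. By \eqref{eq:hard}, we have $e^{4\Lambda}\le n^{4e^{-2C}}$, which is $O(N^{c_0})$ for large $C$. Thus $2^{O(N^{c_0})}$ runs with independent attributes find a permutation satisfying \eqref{eq:succ} with high probability.

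Pull the copies of $K_{b,3b}$ back to $G_1$ by this permutation. Call a copy \emph{good} if some node on its small side has more than $5b/2$ neighbors, in $G_1$, on its large side. Every other copy loses at least $b^2/2$ edges. By \eqref{eq:succ}, at least $r-12\epsilon N\ge(1-\epsilon_0)r$ copies are good.

Nodes in edge classes have degree $2b$. So the node that witnesses a good copy lies in the class of a vertex $v$ of $F$. The large side of that copy must contain more than half of each of the three edge classes at $v$. The large sides of different copies are disjoint. Hence the vertices $v$ obtained from different good copies share no incident edge, so they are distinct and nonadjacent. We have found an independent set of size at least $(1-\epsilon_0)\alpha(F)$ in time $2^{O(N^{c_0})}$, which is a contradiction.
\end{IEEEproof}

\section{Conclusion and open problems}
We showed that weak random attributes make graph matching tractable on worst-case graphs. A constant amount of information per node gives exact matching when degrees are at least logarithmic and nodes are separated. Without separation, $\frac12\log\log n+O(1)$ nats are sufficient for near-optimal alignment, and necessary under a standard complexity assumption. Several questions remain.
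\begin{itemize}
\item \textbf{The constant at large degrees:} For $k\gg\log n$, Theorem \ref{thm:imp} does not show that a constant amount of information is necessary. We do not know whether $I=o(1)$ can suffice in polynomial time, nor the optimal dependence on $\delta$.
\item \textbf{Near-optimal alignment at small degrees:} Theorem \ref{thm:ptas} requires polylogarithmic average degree. We have not determined the corresponding threshold for bounded-degree graphs.
\item \textbf{Attributes that depend on the graph:} Our graphs are fixed before the attributes are drawn. It would be useful to allow the attributes of adjacent nodes to be correlated.
\end{itemize}

\appendices
\section{Proof of Lemmas on blocks}\label{app:block}
\begin{IEEEproof}[Proof of Lemma \ref{lem:split}]
We first extract $T$ independent pairs of bits from a single pair $(x,y)$ of standard normals with correlation $\rho$. The form $(f,g)\mapsto\E[f(x)g(y)]$ is symmetric. Its Gram matrix $\mathcal{G}_r$ on the functions $\sin(jx)$, $j\in[r]$, has entries
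\[
\E[\sin(jx)\sin(ly)]=e^{-(j^2+l^2)/2}\sinh(\rho jl).
\]
The ratio $\sinh(lz)/\sinh z$ is a monic polynomial of degree $l-1$ in $2\cosh z$. The Vandermonde formula therefore gives
\[
\det[\sinh(\rho jl)]_{j,l\le r}=\prod_{j\le r}\sinh(\rho j)\prod_{j<j'\le r}\big(2\cosh(\rho j')-2\cosh(\rho j)\big)\ge\rho^r\rho^{r(r-1)}=\rho^{r^2}.
\]
Thus $\det\mathcal{G}_r\ge e^{-r^3}\rho^{r^2}$ for every $r$, and $\mathcal{G}_r$ is positive definite. Its eigenvalues are at most $r$, so the smallest is at least $r^{1-r}e^{-r^3}\rho^{r^2}$.

The Gram--Schmidt process gives odd functions $f_1,f_2,\dots$ with $\E[f_r(x)f_{r'}(y)]$ equal to $1$ if $r=r'$ and to $0$ otherwise. Here $f_r$ is a combination of the first $r$ sines, whose coefficient vector has squared norm at most $1/\lambda_{\min}(\mathcal{G}_r)$. Hence
\[
\|f_r\|_\infty^2\le r/\lambda_{\min}(\mathcal{G}_r)\le(e^2/\rho)^{r^3}.
\]
Put $\kappa_t=16^{-t}(\rho/e^2)^{8^t}$. For nonempty $J\subset[T]$, let $\kappa_J=\prod_{t\in J}\kappa_t$ and $r(J)=\sum_{t\in J}2^{t-1}$. Given $x$, draw $a\in\{\pm1\}^T$ with probability
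\begin{equation}\label{eq:chan}
2^{-T}\Big(1+\sum_{J\ne\varnothing}\sqrt{\kappa_J}\,f_{r(J)}(x)\prod_{t\in J}a_t\Big).
\end{equation}
There are $2^{t-1}$ sets $J$ with largest element $t$. For each of them $r(J)<2^t$, so its term has absolute value at most $4^{-t}$. Hence \eqref{eq:chan} is a probability distribution. Draw $b$ from $y$ in the same way. The $f_r$ have mean zero and are orthonormal for the form above, so
\[
\P(a,b)=4^{-T}\Big(1+\sum_{J\ne\varnothing}\kappa_J\prod_{t\in J}a_tb_t\Big)=\prod_{t=1}^T\frac{1+\kappa_ta_tb_t}{4}.
\]
Thus the pairs $(a_t,b_t)$ are independent, with correlations $\kappa_t$.

We now allocate the $d$ coordinates. The signs of a Gaussian pair have correlation $\frac2\pi\arcsin\rho\ge\rho/2$. Blocks $0$ and $T$ each use the signs of $\lfloor d/4\rfloor\ge d/8$ coordinates, and so have strength at least $d\rho^2/32$. For $1\le t<T$ with $2^{t+2}\le d$, block $t$ uses the signs of $\lfloor d/2^{t+2}\rfloor$ further coordinates. Its strength is at least $2^{-t-5}\ge\exp(-100^t)$.

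At most $3d/4$ coordinates have been used. Apply the extraction above to one unused coordinate. For each remaining $t$, let block $t$ consist of the $t$-th pair of bits. For these $t$ we have $\rho^2\ge1/d>2^{-t-2}$, and therefore
\[
\log(1/\kappa_t^2)\le6t+8^t(t+6)\le100^t.
\]
This completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:conc}]
Let $z=\epsilon Dm\kappa/2$. We show that the diagonal and off-diagonal parts of $m\kappa U(S)$ are each within $z$ of their means. The diagonal part is a sum of at most $Dm$ independent signs. By Hoeffding's inequality, it deviates by more than $z$ with probability at most $2e^{-\epsilon^2\lambda D/8}\le2e^{-\epsilon^2\lambda/(8\beta)}$.

Let $V$ be the off-diagonal part. Regard $S$ as a $0/1$ matrix. It and all its submatrices $S'$ satisfy $\|S'\|_F^2\le2\beta D^2$ and $\|S'\|_{\mathrm{op}}^2\le4\beta^2D^2/\epsilon$, since the squared operator norm is at most the product of the largest row and column sums. Let $a,b$ be independent vectors of uniform signs, and let $g,g'$ be independent standard Gaussian vectors. Applying $\cosh t\le e^{t^2/2}$ twice gives
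\[
\E[e^{\theta a^\top S'b}]\le\E[e^{\theta g^\top S'g'}]=\prod_l(1-\theta^2s_l^2)^{-1/2}\le e^{\theta^2\|S'\|_F^2}
\]
whenever $\theta^2\|S'\|_{\mathrm{op}}^2\le1/2$, where the $s_l$ are the singular values of $S'$.

For fixed $J$, the vectors $a_u$ with $u\in J$ and $b_v$ with $v\notin J$ consist of independent uniform signs. By \eqref{eq:dec} and Jensen's inequality,
\[
\E[e^{\theta V}]\le\exp(32\theta^2m\beta D^2)\qquad\text{whenever }128\theta^2\beta^2D^2\le\epsilon.
\]
The values $\theta=\pm\epsilon\kappa/(128\beta D)$ are admissible. They give $\P(|V|>z)\le2\exp(-\epsilon^2\lambda/(512\beta))$.
\end{IEEEproof}

\section{Proof of Lemmas on the likelihood ratio}\label{app:est}
We use the following moment form of the inequality of Gin\'e, Lata{\l}a and Zinn.

\begin{theorem}[Theorem 3.3 in \cite{GLZ00}]\label{thm:glz}
Let all the variables $X_u,Y_v$ be independent. Let $h_{uv}$ be bounded functions with $\E[h_{uv}(X_u,y)]=\E[h_{uv}(x,Y_v)]=0$ for all $x,y$. There is an absolute constant $K_0$ such that for $m\ge2$,
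\[
\Big\|\sum_{u,v}h_{uv}(X_u,Y_v)\Big\|_m\le K_0\big(m^{1/2}\Gamma_1+m\Gamma_2+m^{3/2}\Gamma_3+m^2\Gamma_4\big).
\]
Here $\Gamma_1^2=\sum_{u,v}\E[h_{uv}^2]$ and $\Gamma_4=\max_{u,v}\|h_{uv}\|_\infty$, while
\begin{align*}
\Gamma_2&=\sup\Big\{\sum_{u,v}\E[h_{uv}(X_u,Y_v)f_u(X_u)g_v(Y_v)]:\ \sum_u\E[f_u^2]\le1,\ \sum_v\E[g_v^2]\le1\Big\},\\
\Gamma_3^2&=\sup_{v,y}\sum_u\E[h_{uv}^2(X_u,y)]\ \vee\ \sup_{u,x}\sum_v\E[h_{uv}^2(x,Y_v)].
\end{align*}
\end{theorem}

\begin{IEEEproof}[Proof of Lemma \ref{lem:est}]
Relabel so that $\pi_*$ is the identity. By mixing each $y_j$ with independent Gaussian noise, we may lower $\rho$ until $\Lambda=K\log n$. Fix $\theta>0$ with $(1+\theta)\rho_0<1$. A Gaussian integral gives
\[
\E_Q[L^{2+\theta}]=(1-\rho^2)^{-(1+\theta)d/2}\big(1-(1+\theta)^2\rho^2\big)^{-d/2}\le\Lambda^{q\theta}
\]
for some $q=q(\rho_0)\ge1$. The inequality holds because the ratio of $\log(1-(1+\theta)^2\rho^2)$ to $\log(1-\rho^2)$ is bounded on $(0,\rho_0]$. Hence the event $\{L>\Lambda^q\}$ contributes at most $1$ to $\E_Q[L^2]$. Define
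\[
\hat L=L\wedge\Lambda^q,\qquad\psi(x,y)=\hat L(x,y)-\hat L(x,-y),\qquad\hat w(i,j)=\frac1\Lambda\sum_{u\in N_1(i)}\sum_{v\in N_2(j)}\psi(x_u,y_v).
\]
Since $L(-x,-y)=L(x,y)$, the function $\psi$ is odd in each variable. Moreover, $|\psi|\le\Lambda^q$ and $\E_Q[\psi^2]\le2\Lambda$. The operator with kernel $\psi$ has norm at most $2$, because $0\le\hat L\le L$ and the operator with kernel $L$ has norm $1$. Finally, $\E_Q[L(x,y)L(x,-y)]=(1+\rho^2)^{-d}\le1$, so $\Lambda-2\le\E_P[\psi]\le\Lambda$.

Fix $(i,j)$ and write $D=D(i,j)$. The terms with $u=v$ are $w(i,j)\le D$ independent variables. Their contribution to $\hat w(i,j)$ has mean within $2D/\Lambda=o(D)$ of $w(i,j)$. By Hoeffding's inequality, it deviates from its mean by more than $\epsilon D/4$ with probability at most $2\exp(-\epsilon^2k/(32\Lambda^{2q}))\le n^{-4}$.

Let $V$ be the contribution of the terms with $u\ne v$. Apply \eqref{eq:dec}, and for fixed $J$ apply Theorem \ref{thm:glz} with $h_{uv}=\psi$. The index set is a product of two sets of size at most $D$. Therefore
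\[
\Gamma_1\le D\sqrt{2\Lambda},\qquad\Gamma_2\le2D,\qquad\Gamma_3\le\sqrt D\,\Lambda^q,\qquad\Gamma_4\le\Lambda^q.
\]
With $m=\lceil4\log n\rceil$, we obtain
\[
\frac{\|V\|_m}{D}\le4K_0\left(\sqrt{\frac{2m}\Lambda}+\frac{2m}\Lambda+\frac{2m^2\Lambda^q}{\sqrt k}\right)\le\frac\epsilon{2e}
\]
if $K$ is large, since the last term in the parentheses tends to zero. Markov's inequality gives $\P(|V|>\epsilon D/2)\le e^{-m}\le n^{-4}$. A union bound over $(i,j)$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:chi}]
Expand $\bar L^2$ over two independent automorphisms. Their quotient $\sigma$ is again uniform. By Mehler's formula, a cycle of $\sigma$ of length $\ell$ contributes the trace of the $2\ell$-th power of the operator with kernel $L$. Thus
\[
\E_{Q^n}[\bar L^2]=\E_\sigma\prod_{\text{cycles }O\text{ of }\sigma}t_{|O|},\qquad t_\ell:=(1-\rho^{2\ell})^{-d}.
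\]
Put $z=\rho^2/(1-\rho^2)$. Then $\rho^{2\ell}/(1-\rho^{2\ell})\le z/\ell$. Since $(1+z)^d-1$ is convex in $z$ and vanishes at $0$, we get $t_\ell\le(1+z/\ell)^d\le1+\Lambda/\ell$.

We need the following fact. If $1\le\omega_\ell\le1+a/\ell$ for all $\ell$, then a uniform permutation of any finite set satisfies
\begin{equation}\label{eq:cyc}
\E\prod_{\text{cycles }O}\omega_{|O|}\le e^{2a}.
\end{equation}
Indeed, for a set of size $m$, the cycle index formula identifies the expectation with the coefficient of $\xi^m$ in
\[
\exp\Big(\sum_\ell\frac{\omega_\ell\xi^\ell}{\ell}\Big)=\frac1{1-\xi}\exp\Big(\sum_\ell\frac{(\omega_\ell-1)\xi^\ell}{\ell}\Big).
\]
The last exponential has nonnegative coefficients, and their sum is at most $\exp(a\sum_\ell\ell^{-2})\le e^{2a}$.

The automorphism $\sigma$ permutes the copies of $K_{b,3b}$ uniformly. Condition on this permutation, and consider one of its cycles, of length $\ell$. The map $\sigma^\ell$ induces independent uniform permutations of the two sides of one copy in this cycle, and these are independent across cycles. A cycle of length $m$ of either permutation corresponds to a cycle of $\sigma$ of length $\ell m$. By \eqref{eq:cyc} with $a=\Lambda/\ell$, the cycle of copies contributes at most
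\[
e^{4\Lambda/\ell}\le1+e^{4\Lambda}/\ell,
\]
where we used convexity again. Applying \eqref{eq:cyc} to the permutation of the copies gives the bound $\exp(2e^{4\Lambda})$. The isolated nodes contribute an independent factor of at most $e^{2\Lambda}\le\exp(e^{4\Lambda})$. Multiplying the two bounds completes the proof.
\end{IEEEproof}

\end{document}
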